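# The Limits of Fairness in Single-Stage Decentralized Matching under Uncertain Popularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Jordan (2021a) showed how agents in a single-stage matching market can learn cutoff strategies that create no justified envy. We determine how many seats can be filled under such a guarantee. Consider $m$ agents with a common quota $q$, a number of arms comparable to the number of seats, and independent uniform scores and fits. Suppose that the arms share a uniformly random ranking of the agents, unknown when offers are made. For $q\ge\log m$, we prove that every single-stage procedure gives only an expected $O(\log m/\sqrt m)$ fraction of the seats to arms without justified envy. This holds even for unfair procedures and for a coordinator who sees all scores and fits. A decentralized randomized cutoff strategy that uses no data attains this order under every distribution of preferences that is independent of the fits. We obtain the exact order for every quota and every margin of tolerated envy. In the same market, if the penalty for exceeding the quota is larger than the maximal utility, every equilibrium fills a constant fraction of the seats, and almost all of them go to arms with justified envy. With a weaker rate, the impossibility extends to known reputations perturbed by independent shocks of bounded density.

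## 1. Introduction

An allocation procedure can avoid complaints by treating its participants well, or by allocating very little. A fairness guarantee therefore needs to be accompanied by a measure of how much is allocated. In a centralized matching market the issue does not arise, because deferred acceptance removes justified envy without wasting seats (Gale and Shapley, 1962). In a decentralized market, a college must send its offers before it learns how popular it is. It can be fair by admitting everyone above a cutoff, but then it competes for the same applicants as its rivals.

Dai and Jordan (2021a) gave a statistical treatment of this problem. Agents (colleges) value arms (students) by a common score plus a private fit, make one round of offers, and pay a penalty for enrolling beyond a quota. Their calibrated decentralized matching (CDM) algorithm learns a cutoff from historical data. They prove that CDM is fair, and they give conditions under which the payoff-maximizing set of offers is unfair. These results leave a quantitative question. Could a better estimator, a better calibration, or a different strategy fill most of the seats while creating little justified envy?

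We show that this is impossible in general, and we find the exact order of what is possible. We use independent uniform scores and fits, as in the simulations of Dai and Jordan (2021a, Section 5.3). When the arms share an unknown, uniformly random ranking and $q\ge\log m$, the number of seats that can go to arms without justified envy is of order $q\sqrt m\log m$, out of $mq$. If the agents could choose in order of popularity, all $mq$ seats would go to such arms. The bound holds when every distribution is known, so it applies with any amount of data from independent past periods.

### 1.1 Related Work

**Decentralized college admissions.** The closest earlier work is that of Che and Koh (2016). With two colleges and uncertain aggregate preferences, they show that equilibrium offers target overlooked students and create justified envy. Dai and Jordan (2021a, Theorem 9) give a condition for this effect with many agents. Dai and Jordan (2021b) show that welfare and justified envy rise together along a family of multi-stage strategies. These results establish that some envy occurs under particular strategies. Ours covers all single-stage strategies and identifies the rate at which the envy-free share vanishes. We know of no earlier bound of this kind.

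**Congestion under common scores.** Baek, Bastani and Chen (2025) study firms that see identical scores. When all firms interview the top applicants and capacity is small, welfare falls short of equilibrium by a factor approaching the number of firms. In our setting, independent fits diversify the offers and agents may choose different cutoffs. We optimize over all such choices. Peng and Garg (2024) show that concentration of the largest of many noise terms determines who is matched in a large stable matching. Lemma 7 uses the same phenomenon, in a finite form that is uniform over groups of agents.

**Simultaneous offers.** Epstein and Ma (2022) consider one firm with a linear penalty for overhiring. With independent acceptances and values bounded away from zero, offering in order of value is asymptotically optimal as the quota grows. With a common popularity state, our results hold however large the quota is.

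**Approximate fairness and sampling.** Hamdan (2026) tolerates justified envy up to a margin in priority ranks. We use the analogous margin in utility. The exchangeability step in the proof of Theorem 1 is a form of the sampling lemma of geometric optimization (Clarkson, 1995; Gärtner and Welzl, 2001).

### 1.2 Contributions and Outline

Section 2 gives the model, which has equal quotas and, unless stated otherwise, uniform scores and fits. Our contributions are as follows.

- Under a uniformly random common ranking, we bound the number of seats that any single-stage procedure gives to arms without justified envy (Theorem 1).
- We construct a fair decentralized strategy that matches this bound up to a constant factor under every preference law, for every quota and envy margin (Theorem 2).
- In the market of Theorem 1, with a penalty above the maximal utility, we show that fair strategies are far from equilibrium and that equilibria are almost entirely unfair (Theorem 3). The first conclusion also holds for the objective that CDM optimizes (Theorem 4).
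- We extend the impossibility, with a weaker rate, to unequal reputations, and without a rate to all bounded fit distributions (Theorem 5). We also find the exact share of arms that must follow the common ranking for the welfare of fair procedures to collapse (Theorem 6).

Section 6 discusses open questions. The proofs are in Appendix A.

## 2. Matching under Uncertain Popularity

There are agents $P_1,\dots,P_m$, each with quota $q\ge1$, and arms $A_1,\dots,A_n$. We fix $\kappa\ge1$ and a penalty $\gamma\ge2$, and assume
$$mq\le n\le\kappa mq.$$
The positive constants $c$, $C$ and $m_0$ depend only on $\kappa$ and $\gamma$, and may change from line to line. We assume $m\ge m_0$ throughout. Logarithms are natural.

### 2.1 Latent Utility and Uncertain Preferences

Agent $P_i$ values arm $A_j$ at $U_{ij}=v_j+e_{ij}$. The scores $v_j$ are public, and the fit $e_{ij}$ is seen by $P_i$. Except in Theorem 5(ii), all these attributes are independent and uniform on $[0,1]$.

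Each arm ranks the agents strictly and prefers any agent to none. A *preference law* is a joint distribution of the $n$ rankings. It may depend on the scores and may correlate the arms arbitrarily. Given the scores, the rankings are independent of the fits.

In a *popularity market*, the agents have independent states $s_1,\dots,s_m\in[0,1]$, which have densities and are independent of the attributes. Every arm prefers agents with higher states. The *uniform popularity market* is the case of uniform states. For $m=2$, it fits Example 1 of Dai and Jordan (2021a) with $\mu_1(s)=s$.

### 2.2 Procedures and Payoffs

Each agent $P_i$ pulls a set $B_i\subseteq[n]$ of arms, and each pulled arm accepts its favorite among the agents that pulled it.

A *procedure* chooses $(B_1,\dots,B_m)$ as a function of all scores, all fits, and auxiliary randomness independent of the attributes and preferences. It is *decentralized* if each $B_i$ depends only on the scores, the fits of $P_i$, and private randomness that is independent across agents. Data from independent past periods are treated as fixed.

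Let $\mathcal E_i$ be the set of arms that accept $P_i$, and let $N_i=|\mathcal E_i|$. The *welfare* is the sum of the agents' expected payoffs,
$$W=\sum_{i=1}^m\mathbb E\Big[\sum_{j\in\mathcal E_i}U_{ij}-\gamma(N_i-q)_+\Big].$$
Let $M=\mathbb E\sum_iN_i$ be the expected number of pulled arms, and let $F=\mathbb E\sum_i\min\{N_i,q\}$ be the expected number of filled seats. Since $U_{ij}\le2\le\gamma$,
$$W\le 2M-\gamma(M-F)\le 2F.\tag{1}$$

### 2.3 Fairness

Fix a margin $\varepsilon\in[0,1]$. Arm $A_j$ has *$\varepsilon$-justified envy* if it prefers some agent $P_l$ to its outcome and $U_{lj}>U_{lj'}+\varepsilon$ for some $j'\in\mathcal E_l$. We omit $\varepsilon$ when it is zero. We do not count envy of a vacant seat. Counting it would only increase envy, so our impossibility results would still hold.

Let $N_i^\varepsilon$ be the number of arms in $\mathcal E_i$ without $\varepsilon$-justified envy. Our main quantity is
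$$S_\varepsilon=\mathbb E\sum_{i=1}^m\min\{N_i^\varepsilon,q\}.$$
This is the expected number of seats held by such arms when they are seated first.

A procedure is *$\varepsilon$-fair* if, almost surely, $U_{ij}\le U_{ij'}+\varepsilon$ whenever $j\notin B_i$ and $j'\in B_i$. Such a procedure creates no $\varepsilon$-justified envy, so $S_\varepsilon=F$. For any training data and either calibration, CDM pulls the arms above a utility cutoff. It is therefore decentralized and $0$-fair.

## 3. Optimal Rates in Single-Stage Matching

Define
$$\delta_0=\sqrt{\frac{q+\log m}{n}},\qquad \delta=\varepsilon+\delta_0,\qquad \rho=\frac{\delta\log m}{\log(2+m\delta^2)}.$$

### 3.1 An Impossibility Result

**Theorem 1.** *In the uniform popularity market, every procedure satisfies*
$$S_\varepsilon\le C\rho\, mq .$$
*In particular, every $\varepsilon$-fair procedure has $F\le C\rho\,mq$ and $W\le C\rho\,mq$.*

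The idea is as follows. Among a group of popular agents, take the $r$ agents whose weakest enrolled arms have the lowest utilities, all at most $\theta$. An arm with score much more than $1/r$ above $\theta-1$ is likely to exceed $\theta$ at one of them. If it enrolls at a less popular agent, it then has justified envy. An arm with score below $\theta-1$ can enroll only at an agent with an even lower standard, and such agents are rare by symmetry. Thus about $n/r+qr$ seats can go to arms without justified envy, which is of order $q\sqrt m$ for $r\approx\sqrt m$. We pay this amount once for each scale of popularity. The main difficulty is that an agent's weakest enrolled arm itself depends on the ranking.

### 3.2 Algorithm

We attain the bound by staggering the cutoffs. The top scores are divided into bands, and lower bands are targeted by geometrically fewer agents. Fairness forces an agent that targets a low band to pull some arms from higher bands as well. These arms hold so many other offers that they seldom accept.

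Set
$$w_0=\sqrt{\frac{\max\{2q,\log m\}}{48n}},\qquad w=\max\{w_0,\varepsilon/4\},\qquad R=\frac{576\gamma nw^2}{q},$$
$$(\tau,\alpha)=\begin{cases}(1,\ m^{-1/4})&\text{if } w=w_0,\\ \big(q/(24nw^2),\ 1/2\big)&\text{if } w>w_0,\end{cases}\qquad L=1+\Big\lfloor\frac{\log(\alpha/w)}{\log R}\Big\rfloor .$$

**Algorithm 1 (staggered cutoffs, run independently by each agent $P_i$).**

1. Form the bands $J_\ell=\{j:1-\ell w<v_j\le1-(\ell-1)w\}$ for $\ell\le L+1$. If some $|J_\ell|$ is outside $[nw/2,\,2nw]$, pull no arm and stop.
2. For $\ell\le L$, let $b_\ell=2-(\ell+1)w$. Form $T_\ell$ by keeping each $j\in J_\ell\cup J_{\ell+1}$ with $U_{ij}\ge b_\ell$ independently with probability $\tau$. Let $\alpha_\ell=\mathbb P(|T_\ell|\le q\mid v_1,\dots,v_n)$.
3. Independently draw level $\ell\in[L]$ with probability $z_\ell/\alpha_\ell$, where $z_\ell=\alpha R^{1-\ell}/2$. With the remaining probability, draw no level.
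4. If level $\ell$ is drawn and $|T_\ell|\le q$, pull $T_\ell$ and every $j\in J_1\cup\dots\cup J_{\ell-1}$ with $U_{ij}\ge b_\ell$. Otherwise pull no arm.

**Theorem 2.** *Algorithm 1 is well defined, decentralized and $\varepsilon$-fair. Under every preference law, each agent has a nonnegative expected payoff, and*
$$2S_\varepsilon=2F\ge W\ge c\rho\,mq .$$

We make three remarks. First, the two theorems give the minimax rate
$$\sup_{\text{procedures}}\ \inf_{\text{preference laws}}\ \frac{S_\varepsilon}{mq}\asymp\rho .$$
The rate is unchanged if the supremum and infimum are exchanged. It is also the rate for the welfare per seat of $\varepsilon$-fair procedures. Three cases are worth recording.

| Margin | Quota | Order of $\rho$ |
|---|---|---|
| $\varepsilon=0$ | $q\ge\log m$ | $\log m/\sqrt m$ |
| $\varepsilon=0$ | $q$ fixed | $(\log m)^{3/2}/(\sqrt m\,\log\log m)$ |
| $\varepsilon\ge m^{-1/3}$ | any | $\varepsilon$ |

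Second, tolerating a vanishing margin of envy does not remove the obstruction. To guarantee a constant fraction of the seats, the margin must be a constant fraction of the utility range.

Third, Algorithm 1 uses neither data nor communication. In the worst case, learning the preference law and coordinating the offers together improve on it by at most a constant factor.

## 4. Consequences for Incentives and for CDM

### 4.1 Incentive-Compatibility

For a decentralized procedure, let $\mathrm{Reg}$ be the sum over agents of the supremum gain in expected payoff from a unilateral change of strategy. The procedure is a Bayes–Nash equilibrium exactly when $\mathrm{Reg}=0$. Put $c_*=\min\{1/(2\kappa),\gamma-2\}$.

**Theorem 3.** *Let $\gamma>2$. Under every preference law, every decentralized procedure satisfies $\mathrm{Reg}+\gamma F\ge c_*n$. In the uniform popularity market, it follows that:*

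*(i) if the procedure is $\varepsilon$-fair, then $\mathrm{Reg}\ge(c_*-C\rho)\,mq$;*

*(ii) if $\mathrm{Reg}\le c_*n/2$, then $F\ge c_*mq/(2\gamma)$ and $S_\varepsilon\le C\rho F$.*

Part (ii) covers every equilibrium. As $m\to\infty$, the share of filled seats held by arms with justified envy tends to one.

### 4.2 The Objective of CDM

Dai and Jordan (2021a, Eq. (6)) charge the penalty on expected enrollment given the agent's state. This is more lenient than a penalty on realized enrollment, so it requires a separate bound.

Consider a decentralized procedure in the uniform popularity market. Write $v=(v_1,\dots,v_n)$ and $x_{lj}=\mathbb P(j\in B_l\mid v)$. In state $s$, an offer from $P_i$ is accepted by $A_j$ with probability
$$\pi_{ij}(s)=\prod_{l\ne i}\big(1-(1-s)x_{lj}\big).$$
This is nondecreasing in $s$, as in their model. With $\bar N_i(s)=\sum_{j\in B_i}\pi_{ij}(s)$, the sum of the average-case objectives is
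$$\bar W=\sum_i\mathbb E\Big[\sum_{j\in B_i}U_{ij}\pi_{ij}(s_i)-\gamma\big(\bar N_i(s_i)-q\big)_+\Big].$$
Let $\overline{\mathrm{Reg}}$ be the analogue of $\mathrm{Reg}$ for these objectives.

**Theorem 4.** *In the uniform popularity market, every $\varepsilon$-fair decentralized procedure has $\bar W\le Cmq\,\delta\log m$. If $\gamma>2$, it also has $\overline{\mathrm{Reg}}\ge(c_*-C\delta\log m)\,mq$.*

For $\varepsilon=0$ and $q\ge\log m$, the factor $\delta\log m$ has the same order as $\rho$. The incentive result of Dai and Jordan (2021a, Theorem 6) rests on the optimality of the calibration within the family of cutoff sets. Theorem 4 shows that it does not extend, even approximately, to arbitrary deviations. The deviation used in the proof is simply to pull $q$ arms at random.

## 5. Robustness

### 5.1 Known Reputations and General Fits

In practice much of a college's popularity is predictable. For example, $s_i$ may be a known reputation plus a uniform shock of small width $1/H$. The impossibility persists for every fixed $H$.

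**Theorem 5.** *Consider a popularity market in which the states have densities bounded by $H$. The densities need not be equal.*

*(i) With uniform scores and fits, every procedure has $S_\varepsilon\le C\sqrt{H\delta}\;mq$.*

*(ii) Suppose instead that the scores are i.i.d. with a fixed bounded density on $[0,1]$, and that the fits, independently, are i.i.d. from any fixed distribution on $[0,1]$. For fixed $H$, we have $S_0/(mq)\to0$ as $m\to\infty$, uniformly over quotas and procedures.*

### 5.2 Partially Common Preferences

Suppose now that each arm is independently a *follower* with probability $\beta$, and that this status is hidden from the procedure. Followers rank the agents as in the uniform popularity market. The other arms have independent, uniformly random rankings.

**Theorem 6.** *If $\beta\ge2/\gamma$, every $\varepsilon$-fair procedure has $W\le C\rho\,mq$. If $\beta<2/\gamma$, a common fixed cutoff achieves $W\ge c'mq$, where $c'>0$ depends only on $\beta$, $\gamma$ and $\kappa$.*

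For example, when $\gamma=10$, the welfare per seat of $0$-fair procedures has no positive limit once a fifth of the arms follow the common ranking.

## 6. Discussion

For uniform scores and fits and equal quotas, we have determined the minimax order of the number of seats that one round of offers can give to arms without justified envy. The limit comes from not knowing the current ranking. Better estimates of its distribution cannot remove it.

The results are asymptotic, and we have not optimized the constants. We do not know whether the rate in Theorem 5(i) is sharp. Our proofs use bounded fits, and the results of Peng and Garg (2024) suggest that long-tailed fits may behave differently. It would also be useful to know how many stages of offers are needed to overcome Theorem 1 when quotas are small.

## Appendix A. Technical Proofs

### A.1 A Uniform Bound on Overlooked Arms

We state the lemma in the generality of Theorem 5(ii). Let $h$ bound the score density, let $\bar e$ be the essential supremum of a fit, and put $g_r=\mathbb E[\bar e-\max_{l\le r}e_{l1}]$. For uniform attributes, $h=\bar e=1$ and $g_r=1/(r+1)$. Define
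$$\mathcal D(I,\theta)=\{j: v_j\ge\theta-\bar e\ \text{ and }\ U_{lj}\le\theta+\varepsilon\text{ for all }l\in I\},$$
and let $D_r$ be the maximum of $|\mathcal D(I,\theta)|$ over $\theta\in[0,2]$ and $I\subseteq[m]$ with $|I|=r$.

**Lemma 7.** *For $1\le r\le m$,*
$$\mathbb E D_r\le2h(ng_r+n\varepsilon+1)+r\log m+\log(2n).$$

*Proof.* For $k\in\{0,\dots,2n-1\}$, let $Y_{I,k}$ count the arms with
$$k/n-\bar e\ \le\ v_j\ \le\ (k+1)/n+\varepsilon-\max_{l\in I}e_{lj}.$$
If $\theta\in[k/n,(k+1)/n]$, then $|\mathcal D(I,\theta)|\le Y_{I,k}$. Each $Y_{I,k}$ is binomial with mean at most $\mu=h(ng_r+n\varepsilon+1)$, so $\mathbb E\exp(Y_{I,k})\le\exp(2\mu)$. There are at most $2nm^r$ pairs $(I,k)$. By Jensen's inequality,
$$\mathbb E\max_{I,k}Y_{I,k}\le\log\sum_{I,k}\mathbb E\exp(Y_{I,k})\le2\mu+r\log m+\log(2n).\qquad\blacksquare$$

For uniform attributes we always take $r=\lceil1/\delta_0\rceil$. Since $q+\log m\le mq\le n$, we have $\delta_0\le1$, and so $r\le2/\delta_0\le2\sqrt{\kappa m}\le m$. Moreover $n/r\le n\delta_0$, $r(q+\log m)\le2n\delta_0$, and $n\delta_0\ge\sqrt n$. Lemma 7 gives
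$$qr+n/r+\mathbb ED_r\le Cn\delta.\tag{2}$$

### A.2 Proof of Theorem 1: Impossibility

**Step 1. Effective cutoffs.** For $K\subseteq[m]$ and $i\in K$, define
$$X_i(K)=B_i\setminus\bigcup_{l\in K\setminus\{i\}}B_l,\qquad u_i(K)=\min_{j\in X_i(K)}U_{ij},$$
with $\min\emptyset=\infty$. For fixed $K$ these objects do not depend on the states, and the sets $X_i(K)$, $i\in K$, are disjoint. Enlarging $K$ cannot decrease $u_i(K)$.

List the agents as $i_1,\dots,i_m$ in decreasing order of state, and put $K_k=\{i_1,\dots,i_k\}$. Then $\mathcal E_{i_k}=X_{i_k}(K_k)$, and $X_l(K_a)\subseteq\mathcal E_l$ for every $l\in K_a$. Hence, if $A_j$ has no $\varepsilon$-justified envy and prefers $P_l$ to its outcome, where $l\in K_a$, then
$$U_{lj}\le u_l(K_a)+\varepsilon.\tag{3}$$

**Step 2. Agents with high cutoffs.** Fix an integer $a$ with $r\le a<m$. Let $I$ consist of $r$ members of $K_a$ with the smallest values $u_l(K_a)$, and let $\theta$ be the largest of these $r$ values. Call a rank $k>a$ *low* if $u_{i_k}(K_k)<\theta$.

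The agents at ranks $k>a$ that are not low together enroll at most $D_r$ arms without $\varepsilon$-justified envy. Indeed, if $\theta=\infty$ they enroll no arms. Otherwise $\theta\in[0,2]$, and each such arm has $v_j\ge U_{i_kj}-1\ge\theta-1$. It prefers all members of $I$ to its outcome, so (3) places it in $\mathcal D(I,\theta)$.

**Step 3. Low ranks are rare.** Fix $k>a$. Condition on the attributes, the sets $B_1,\dots,B_m$, and the unordered set $K'=K_a\cup\{i_k\}$. The ranking is uniform and independent of the attributes and the pulled sets, so $i_k$ is uniform on $K'$.

Suppose that $k$ is low. Since $K_a\subset K'\subseteq K_k$, we have
$$u_{i_k}(K')\le u_{i_k}(K_k)<\theta,\qquad u_l(K')\ge u_l(K_a)\quad(l\in K_a).$$
At most $r-1$ members of $K_a$ have $u_l(K_a)<\theta$. Thus at most $r-1$ other members $l$ of $K'$ have $u_l(K')\le u_{i_k}(K')$. At most $r$ members of $K'$ can have this property, as one sees by considering the one with the largest value. Therefore
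$$\mathbb P(k\text{ is low})\le r/(a+1).$$

**Step 4. Summing over scales.** Let $\lambda=2+\lfloor n\delta\delta_0/q\rfloor$. By Steps 2 and 3, the ranks in $(a,\lambda a]\cap[m]$ contribute at most $\mathbb ED_r+q\lambda r$ to $S_\varepsilon$. Since $r\le2/\delta_0$ and $q\le n\delta_0^2$,
$$q\lambda r\le4q/\delta_0+2n\delta\le6n\delta .$$
The first $r$ ranks contribute at most $qr$. Cover the remaining ranks using $a=r,\lambda r,\lambda^2r,\dots$. By (2),
$$S_\varepsilon\le Cn\delta\Big(1+\frac{\log m}{\log\lambda}\Big).$$
Since $n\delta_0/q\ge\sqrt{n/q}\ge\sqrt m$, we have $\lambda-1\ge\delta\sqrt m$. Hence $\lambda^2\ge(\lambda-1)^2+3\ge2+m\delta^2$. Also $\delta\le2$ gives $\log(2+m\delta^2)\le C\log m$. It follows that $S_\varepsilon\le C\rho\,mq$.

For $\varepsilon$-fair procedures, use $F=S_\varepsilon$ and (1). $\blacksquare$

### A.3 Proof of Theorem 2: Staggered Cutoffs

**Step 1. Parameters.** The definitions give $\delta_0/\sqrt{72}\le w_0\le\delta_0/\sqrt{24}$ and $24nw^2\ge q$. Hence
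$$\delta/13\le w\le\delta,\qquad \tau\le1,\qquad \max\{48,mw^2\}\le R\le576\gamma\kappa\, m\delta^2.$$
Since $w_0^2\le(1+\log m)/m$, for $m\ge m_0$ we have $w\le1/4$, and $w^{2/3}\le\alpha\le1/2$ in both cases of the definition of $\alpha$. Thus
$$\max\Big\{1,\frac{\log(1/w)}{3\log R}\Big\}\le L\le1+\log(1/w).$$
The upper bound gives $(L+1)w\le\frac12+\frac1e<1$. So all bands lie in $[0,1]$, and every $b_\ell$ exceeds $1$. The lower bound gives $\log m\le\log R+2\log(1/w)\le7L\log R$. Consequently
$$Lw\ge c\rho.\tag{4}$$

By Chernoff's bound, the test on band sizes fails with probability at most $(2/w)\exp(-nw/8)$. This is at most $1/2$ for $m\ge m_0$, because $1/w\le\sqrt{24\kappa m}$ and $nw\ge\sqrt{m/24}$. When the test fails, all payoffs are zero. From now on we condition on scores that pass it.

**Step 2. The algorithm is well defined.** For $j\in J_k$ with $k\le\ell+1$,
$$(\ell+1-k)w\le\mathbb P(U_{ij}\ge b_\ell)\le(\ell+2-k)w.\tag{5}$$
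Arms therefore enter $T_\ell$ independently, with probabilities $y_j\le1/2$ whose sum is at most $6\tau nw^2$. The odds $y_j/(1-y_j)$ sum to at most $\Lambda=12\tau nw^2$. Considering the event $T_\ell=\emptyset$, and separately applying Markov's inequality, we get
$$\alpha_\ell\ge\max\{\exp(-\Lambda),\,1-\Lambda/q\}.$$
If $w=w_0$, then $\Lambda=\max\{q/2,(\log m)/4\}$. Otherwise $\Lambda=q/2$. In both cases $\alpha_\ell\ge\alpha$, so
$$\sum_\ell z_\ell/\alpha_\ell\le\tfrac12\sum_{\ell\ge1}R^{1-\ell}\le1.$$

**Step 3. Fairness.** Suppose that the agent pulls at level $\ell$. Every pulled arm has utility at least $b_\ell$. Arms with scores below the band $J_{\ell+1}$ have utility at most $b_\ell$. An unpulled arm with utility above $b_\ell$ must therefore have been discarded in forming $T_\ell$. This requires $\tau<1$, and hence $w=\varepsilon/4$. The utility of such an arm is at most $2-(\ell-1)w=b_\ell+2w\le b_\ell+\varepsilon$.

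**Step 4. Target and extra offers.** Call an offer to an arm of $T_\ell$ a *target offer*, and any other offer an *extra offer*. Let $p_j$ and $p_j'$ be the probabilities that a given agent makes these offers to $A_j$. They are the same for all agents.

Fix $j\in J_k$ with $k\le L$, and let $Z=|T_k\setminus\{j\}|$. Then $\mathbb P(Z=d)=\mathbb P(Z=0)\,\sigma_d$, where $\sigma_d$ is the $d$th elementary symmetric polynomial in the odds of the other arms. Since $q\sigma_q\le\sigma_1\sigma_{q-1}\le\Lambda\sigma_{q-1}$,
$$\alpha_k\le\mathbb P(Z\le q)\le(1+\Lambda/q)\,\mathbb P(Z\le q-1).$$
By (5), $\mathbb P(j\in T_k)\ge\tau w$. Also $(1+\Lambda/q)/\tau=1/\tau+12nw^2/q\le36nw^2/q$. Therefore
$$p_j\ge\frac{z_k}{\alpha_k}\,\tau w\,\mathbb P(Z\le q-1)\ge\frac{z_kq}{36nw}=\frac{16\gamma z_kw}{R}.\tag{6}$$

An extra offer to $A_j$ comes from a level $\ell=k+d$ with $d\ge1$. For such a level, $e_{ij}$ is independent of $T_\ell$. By (5) and $R\ge2$,
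$$p_j'\le z_kw\sum_{d\ge1}(d+2)R^{-d}\le\frac{8z_kw}{R}\le\frac{p_j}{2\gamma}.\tag{7}$$
Arms outside $J_1\cup\dots\cup J_L$ receive no extra offers, so $p'_j\le p_j/(2\gamma)$ holds for every arm. Finally, $R^{L-1}\le\alpha/w$ and (6) give
$$mp_j\ge\frac{\alpha R^{1-k}}{72\kappa w}\ge\frac1{72\kappa}\qquad(j\in J_k,\ k\le L).\tag{8}$$

**Step 5. Payoffs.** An agent makes at most $q$ target offers, and each has utility at least $1$. Its payoff is thus at least the number of accepted target offers minus $\gamma$ times the number of accepted extra offers.

Condition also on the arms' rankings. The agents' actions remain independent and identically distributed. If $A_j$ ranks $d_{ij}$ agents above $P_i$, the expected payoff of $P_i$ is at least
$$\sum_j(p_j-\gamma p_j')(1-p_j-p_j')^{d_{ij}}.$$
Every term is nonnegative by (7). As $i$ varies, $d_{ij}$ takes each of the values $0,\dots,m-1$ once. By (7) and (8), an arm in the first $L$ bands therefore contributes at least
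$$\frac{p_j-\gamma p_j'}{p_j+p_j'}\Big(1-(1-p_j-p_j')^m\Big)\ge\frac13\Big(1-\exp\Big(-\frac1{72\kappa}\Big)\Big)$$
to the sum over agents. There are at least $Lnw/2$ such arms, and the scores pass the test with probability at least $1/2$. Now (4) gives $W\ge c\rho\,mq$. The remaining claims follow from (1) and Step 3. $\blacksquare$

### A.4 Proof of Theorem 3: Incentives

Let $P_i$ deviate by pulling a uniformly random set of $q$ arms. It pays no penalty, and it enrolls each chosen arm that no other agent pulls. The expected number of arms pulled by no other agent is at least $n-M$. The fits of $P_i$ have mean $1/2$ and are independent of the other agents' actions. The deviation thus earns at least $q(n-M)/(2n)$.

Summing over agents and using (1),
$$\mathrm{Reg}\ge\frac{n-M}{2\kappa}+(\gamma-2)M-\gamma F\ge c_*n-\gamma F.$$
Part (i) follows from $F\le C\rho\,mq$. In part (ii) we obtain $F\ge c_*n/(2\gamma)$, and Theorem 1 then gives $S_\varepsilon\le C\rho F$. $\blacksquare$

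### A.5 Proof of Theorem 4: The Objective of CDM

Put $\bar F=\sum_i\mathbb E\min\{q,\bar N_i(s_i)\}$. Since $\sum_i\mathbb E\bar N_i(s_i)=M$, inequality (1) holds for $\bar W$ and $\bar F$. The deviation in Appendix A.4 has the same value under both objectives, so $\overline{\mathrm{Reg}}\ge c_*n-\gamma\bar F$. It suffices to prove $\bar F\le Cn\delta\log m$.

Fix $t\in(0,1]$. Let $K$ contain each agent with probability $t$, independently across agents and of everything else. Given $v$ and the fits and action of $P_i$, the conditional mean of $|X_i(K\cup\{i\})|$ is $\bar N_i(1-t)$.

Let $\underline u_i=\min_{j\in B_i}U_{ij}$. These variables are independent given $v$. Define
$$\theta=\inf\Big\{x\in\mathbb R:\ t\sum_i\mathbb P(\underline u_i\le x\mid v)\ge4r\Big\}\in[0,2]\cup\{\infty\}.$$
Then $\sum_i\mathbb P(\underline u_i<\theta\mid v)\le4r/t$. The event $i\in K$ is independent of $X_i(K\cup\{i\})$, $\underline u_i$ and $\theta$. Hence
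$$\sum_i\mathbb E\min\{q,\bar N_i(1-t)\}\le\frac{4rq+\mathbb EY}{t},\qquad Y=\sum_{i\in K:\ \underline u_i\ge\theta}|X_i(K)|.$$

We always have $Y\le n$, and $Y=0$ if $\theta=\infty$. Suppose that $\theta$ is finite. Given $v$, the number of $l\in K$ with $\underline u_l\le\theta$ is a sum of independent indicators with mean at least $4r$. By Chernoff's bound, it is below $2r$ with probability at most $\exp(-r/2)\le1/r$.

Otherwise, choose disjoint sets $I$ and $I'$ of $r$ such agents. Let $j\in X_i(K)$ be counted in $Y$. Then $v_j\ge\theta-1$. One of $I$ and $I'$ omits $i$, and no member $l$ of that set pulls $A_j$. By $\varepsilon$-fairness, $U_{lj}\le\underline u_l+\varepsilon\le\theta+\varepsilon$ for each such $l$. Thus $j\in\mathcal D(I,\theta)\cup\mathcal D(I',\theta)$, and $Y\le2D_r$.

It follows that $\mathbb EY\le n/r+2\mathbb ED_r$. By (2),
$$\bar F\le\int_0^1\min\{mq,\,Cn\delta/t\}\,dt\le q+Cn\delta\log m.$$
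Since $q\le n\delta$, the proof is complete. $\blacksquare$

### A.6 Proof of Theorem 5: Known Reputations

For $i\in K$, define
$$Z_i(K)=\min\Big\{q,\ \big|\{j\in X_i(K):U_{lj}\le u_l(K)+\varepsilon\text{ for all }l\in K\setminus\{i\}\}\big|\Big\}.$$
For every $K$ and every $1\le r\le m$,
$$\sum_{i\in K}Z_i(K)\le qr+D_r.\tag{9}$$
This is clear if $|K|\le r$. Otherwise let $I$ consist of $r$ members with the smallest values $u_l(K)$, and let $\theta$ be the largest of these values. Members of $I$ contribute at most $qr$. If $\theta=\infty$, the others contribute nothing. If $\theta$ is finite, the arms they count are distinct and belong to $\mathcal D(I,\theta)$.

Let $K(t)=\{l:s_l>t\}$ and $G_i(t)=\mathbb P(s_i>t)$. Inequality (3) holds in every popularity market, so
$$\min\{q,N_i^\varepsilon\}\le Z_i\big(K(s_i)\cup\{i\}\big).$$
Independence of the states gives
$$G_i(t)\,\mathbb EZ_i\big(K(t)\cup\{i\}\big)=\mathbb E\big[Z_i(K(t));\ i\in K(t)\big].$$
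For $\eta>0$, the event $G_i(s_i)\le\eta$ has probability at most $\eta$. On its complement, integrate over the value $t$ of $s_i$, whose density is at most $H$. Summing over agents and using (9),
$$S_\varepsilon\le\eta mq+\frac H\eta\int_0^1\mathbb E\sum_{i\in K(t)}Z_i(K(t))\,dt\le\eta mq+\frac H\eta\,(qr+\mathbb ED_r).$$
Optimizing over $\eta$ yields
$$\frac{S_\varepsilon}{mq}\le2\sqrt{\frac{H(qr+\mathbb ED_r)}{mq}}.$$

Part (i) follows from (2). For part (ii), set $\varepsilon=0$ and fix $r$. By Lemma 7, $(qr+\mathbb ED_r)/(mq)\le2h\kappa g_r+o(1)$ as $m\to\infty$, uniformly in $q$. By bounded convergence, $g_r\to0$ as $r\to\infty$. $\blacksquare$

### A.7 Proof of Theorem 6: Partially Common Preferences

Let $N_i'$ and $N_i''$ count the followers and the other arms enrolled by $P_i$. Follower status is independent of the pulled sets, so $\mathbb E\sum_iN_i'=\beta M$.

**Case $\beta\ge2/\gamma$.** Delete the other arms from every $B_i$. With follower status as auxiliary randomness, this defines a procedure in the uniform popularity market in which $P_i$ enrolls $N_i'$ arms. None of them has $\varepsilon$-justified envy, because the original procedure is $\varepsilon$-fair. Theorem 1 gives
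$$F'=\mathbb E\sum_i\min\{q,N_i'\}\le C\rho\,mq.$$
Since $(N_i-q)_+\ge(N_i'-q)_+$,
$$W\le2M-\gamma(\beta M-F')\le\gamma F'\le C\rho\,mq.$$

**Case $\beta<2/\gamma$.** Let $x=(2-\gamma\beta)/(2+2\gamma\kappa)\in(0,1)$, and let each agent pull the arms with $U_{ij}\ge2-x$. A given agent pulls each arm with probability $x^2/2$, and every pulled arm has score at least $1-x$. Hence $nx^2/2\le M\le nx$.

By symmetry, $N_i''$ is binomial with mean $\mu=(1-\beta)M/m\le\kappa xq$. Therefore
$$\mathbb E(N_i''-q)_+\le\frac{\mathbb E[N_i''(N_i''-1)]}{q}\le\frac{\mu^2}q\le\kappa x\mu.$$
Using $(N_i-q)_+\le N_i'+(N_i''-q)_+$, we conclude that
$$W\ge(2-x-\gamma\beta-\gamma\kappa x)M=\frac{2-\gamma\beta}{2}\,M\ge\frac{(2-\gamma\beta)x^2}{4}\,mq.\qquad\blacksquare$$
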